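# Rank-one Tensor Classifiers Beyond the Matched Filter: Exact Performance for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classifiers that minimize a convex loss over rank-one weight tensors, when the number of samples is proportional to the sum of the tensor dimensions. Exact performance formulas were available for the CP-based matched filter, which corresponds to a linear loss, and the CP regressor was left open. We treat general convex losses and any ridge parameter, including zero. Under two explicit inequalities, one of which is automatic for matrix data, the global minimizer has the alignments of a matched filter trained on a smaller, explicit number of samples. The remaining inequality is sharp for smooth strictly convex losses: when it fails, no local minimizer has the predicted statistics. For the CP regressor, the description reduces to one scalar equation.

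## 1. Introduction

Data recorded along several modes form tensors with far more entries than there are training samples. A low-rank constraint on the weights of a linear classifier makes learning possible in this situation. The standard example is the CP regressor of Zhou et al. (2013). Its training problem is not convex, which makes its exact performance difficult to determine.

The paper *On Learning from Tensor-structured Data* (Anonymous) analyzes a simpler classifier, the best rank-one approximation of the matched filter. Its Proposition 5.4 gives the limiting misclassification error, and its conclusion leaves the CP regressor open. That proposition rests on formulas of Seddik et al. (2021), proved for local optima under a technical assumption. Seddik et al. (2023) treat the ridge classifier with high regularization, and Chen et al. (2024) give convergence rates for CP discriminant analysis.

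Related precise results concern other models. They include factorized matrix sensing (Agterberg & Vidal, 2025), alternating minimization with fresh samples (Chandrasekher et al., 2022) or by the replica method (Okajima & Takahashi, 2024), and algorithms for random polynomial equations (Montanari & Subag, 2023). For non-convex estimation from vector data, Vilucchio et al. (2025) and Montanari & Saeed (2026) prove exact formulas under stability conditions; see also Liu et al. (2026). The first two works take the number of features proportional to the sample size $n$. Here it is of order $n^k$, and the non-convexity lies in a constraint that couples all coordinates.

Our contributions are the following.

1. We extend the matched filter formula to the global minimizer for a general convex loss, with an intercept and unbalanced classes (§5.1). The hypotheses are scalar inequalities, and nothing is assumed about the minimizer.
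2. We identify the stability condition for this description and prove that it is necessary for smooth strictly convex losses (§5.1).
3. We solve the resulting equations for the rank-one CP regressor (§5.2).

Several ideas in the proofs come from earlier work. Matching Gordon's lower bound by a message passing construction is the strategy of Vilucchio et al. (2025). Our construction adapts Bolthausen (2014), for which multi-species versions appear in Huang & Sellke (2023). Proposition 4.2 extends the Wasserstein bound of Montanari & Zhou (2022) to rank-one directions, using the exponential form of Slepian's comparison as in Stojnic (2025). The converse uses the Kac–Rice method for empirical risks (Maillard et al., 2020; Asgari et al., 2025).

**Notations:** $Q$ is the Gaussian tail function and $W_2$ the quadratic Wasserstein distance. For a random variable, $\|A\|_2^2=\mathbb EA^2$. We write $\operatorname{prox}_{\tau\ell}(x)=\arg\min_s\{\tau\ell(s)+(s-x)^2/2\}$.

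## 2. Tensor operations

Tensors in $\mathbb R^{p_1\times\cdots\times p_k}$, $k\ge2$, carry the entrywise inner product and its norm. We put $p=\sum_jp_j$. A unit rank-one tensor is $\mathbf V=\bigotimes_j\boldsymbol v_j$ with unit vectors $\boldsymbol v_j$. These vectors are determined up to an even number of sign changes, which we choose freely.

## 3. Data model and rank-one classifiers

Given labels $y_i\in\{-1,1\}$, the samples are
$$\mathbf X_i=y_i(\gamma\mathbf U+\mathbf Z_i),\qquad \mathbf U=\bigotimes_{j=1}^k\boldsymbol u_j,\qquad i=1,\dots,n .$$
Here $\gamma>0$, the $\boldsymbol u_j$ are unit vectors, and all entries of the $\mathbf Z_i$ are independent standard Gaussians. This is the model of Anonymous, with $\gamma=\|\mathbf M\|$. We minimize
$$R_n(\mathbf W,b')=\frac1n\sum_{i=1}^n\ell\big(y_i(\langle\mathbf W,\mathbf X_i\rangle+b')\big)+\lambda\|\mathbf W\|^2 \tag{1}$$
over $\operatorname{rank}\mathbf W\le1$ and $b'\in\mathcal B$, where $\mathcal B$ is $\{0\}$ or $\mathbb R$. The arguments of $\ell$ are called the *margins*.

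The loss $\ell(x)=(1-x)^2$ with $\mathcal B=\mathbb R$ gives the CP regressor. The choice $\ell(x)=-2x$, $\lambda=1$, $\mathcal B=\{0\}$ gives the best rank-one approximation of $\frac1n\sum_iy_i\mathbf X_i$, which is the CP-based matched filter.

**Assumption 3.1 (Growth rate).** As $n\to\infty$, $p_j/n\to c_j\in(0,\infty)$, the fraction of positive labels tends to $\pi\in(0,1)$, and $\gamma$ is fixed. The ridge parameter is nonnegative and converges to a limit, also denoted $\lambda$.

**Assumption 3.2 (Loss).** The loss is convex and $|\ell(x)|\le C(1+x^2)$. Either $\ell$ is not affine on $(0,\infty)$, or $\lambda>0$ and $\mathcal B=\{0\}$.

Both assumptions hold throughout. We let $G\sim\mathcal N(0,1)$ and $Y\in\{-1,1\}$ be independent, with $\mathbb P(Y=1)=\pi$.

## 4. Random tensor theory

### 4.1. Spiked random tensors

Let $\chi(a)=(\sqrt{a^2+4}-a)/2$, so that $1/\chi-\chi=a$. For $\eta>0$, define
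$$t_j=\chi(\eta/\sqrt{c_j})^2,\qquad m_j=\sqrt{1-t_j},\qquad m=\prod_jm_j,\qquad w=\sum_j\sqrt{c_jt_j},$$
$$\beta=\frac\eta m,\qquad \Lambda=\eta+w,\qquad D=\sum_j\frac{t_j}{1+t_j}.$$
These parametrize the formulas of Seddik et al. (2021), with noise normalized by $\sqrt n$ in place of $\sqrt p$. The quantity $\beta$ is the signal-to-noise ratio, $\Lambda$ is the singular value, and the $m_j$ are the alignments. Direct calculation gives
$$\eta=\frac{\sqrt{c_j}\,m_j^2}{\sqrt{t_j}},\qquad \frac{dw}{d\eta}=-D,\qquad \frac{dm}{d\eta}=\frac D\beta,\qquad \frac{d\beta}{d\eta}=\frac{1-D}m. \tag{2}$$

Put $h(x)=\sum_{i\ge0}x^i/(i+2)$. The function $t\,h(1-t)$ increases from $0$ to $1/2$ on $(0,1]$. We may therefore define two thresholds by
$$D(\eta_s)=1,\qquad \sum_jt_j(\eta_c)\,h\big(1-t_j(\eta_c)\big)=1 .$$
Both are zero for $k=2$. By (2), $\Lambda$ is convex in $\eta$. On $(\eta_s,\infty)$, both $\beta$ and $\Lambda$ increase and $d\Lambda/d\beta=m$.

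Finally, let $\psi(a)=\int_0^a\chi$. For $\sigma\in[0,1]^k$ set
$$\Omega(\sigma)=\min_{\theta\ge0}O(\theta,\sigma),\qquad O(\theta,\sigma)=\frac\theta2+\frac1\theta\sum_jc_j\psi\Big(\frac{\theta\sigma_j}{\sqrt{c_j}}\Big),$$
where $O(0,\sigma)=\sum_j\sqrt{c_j}\sigma_j$.

**Lemma 4.1.** *For $k\ge3$ we have $\eta_c>\eta_s$. For $k\ge2$, let $\mu\in[0,1]^k$ and $\sigma_j=\sqrt{1-\mu_j^2}$.*

*(a) If $\eta>\eta_s$ and $\prod_j\mu_j\ge m(\eta_s)$, then $\beta(\eta)\prod_j\mu_j+\sum_j\sqrt{c_j}\sigma_j\le\Lambda(\eta)$. Equality holds only if $\mu_j=m_j(\eta)$ for all $j$.*

*(b) If $\eta>\eta_c$, then $\beta(\eta)\prod_j\mu_j+\Omega(\sigma)\le\Lambda(\eta)$ for every $\mu$.*

*Proof.* See Appendix A.1. □

We use this lemma only as a tool. The spectral norm of pure noise is studied by Subag (2023), Dartois & McKenna (2024) and Stojnic (2025). The threshold for symmetric spiked tensors is due to Jagannath et al. (2020).

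### 4.2. Rank-one projections of the noise

The matched filter depends only on the mean of the vector $\mathbf Z(\mathbf V)=(\langle\mathbf Z_i,\mathbf V\rangle)_{i\le n}$. A general loss depends on its whole empirical law. The next two results bound how far that law can be from Gaussian, and show when the bound is attained.

For $\boldsymbol z\in\mathbb R^n$, let $\delta_n(\boldsymbol z)$ be the minimum of $\|z_I-G\|_2$ over couplings in which $I$ is uniform on $\{1,\dots,n\}$ and $G$ is independent of $y_I$. Put $\sigma_j(\mathbf V)=\sqrt{1-\langle\boldsymbol v_j,\boldsymbol u_j\rangle^2}$.

**Proposition 4.2 (Outer bound).** *Almost surely, uniformly over unit rank-one tensors,*
$$\delta_n(\mathbf Z(\mathbf V))\le\Omega(\sigma(\mathbf V))+o(1).$$

*Proof.* See Appendix A.2. □

**Proposition 4.3 (Attainable laws).** *Fix $\eta>\eta_s$. Let $f(G,Y)$ be Lipschitz in $G$, with $\|f\|_2=1$, and put $\rho=\mathbb E(\partial_Gf)^2$. Suppose that $(1+\rho)D\le1$. Then, almost surely, there are unit rank-one tensors $\mathbf V$ such that $\langle\boldsymbol v_j,\boldsymbol u_j\rangle\to m_j$ and the empirical law of $(\langle\mathbf Z_i,\mathbf V\rangle,y_i)$ converges in $W_2$ to the law of $(G+wf(G,Y),Y)$.*

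*Proof.* See Appendix A.3. □

## 5. Main results

### 5.1. On general convex losses

Given $r,\tau>0$, $b\in\mathcal B$ and $\eta>\eta_s$, define
$$S=\operatorname{prox}_{\tau\ell}\big(r(\gamma m+G)+Yb\big),\qquad A=\frac{S-r(\gamma m+G)-Yb}{\tau}\in-\partial\ell(S).$$
We call $(r,b,\tau,\eta)$ a *solution* if
$$\tau\|A\|_2=rw,\qquad \gamma\,\mathbb EA=\beta\|A\|_2,\qquad \mathbb E[AS]=2\lambda r^2,\qquad \mathbb E[YA]=0\ \text{ if }\mathcal B=\mathbb R. \tag{3}$$
A solution is *stable* if
$$(1+\rho)\sum_{j=1}^k\frac{t_j}{1+t_j}\le1,\qquad\text{where }\ \rho=\frac{\mathbb E(\partial_GA)^2}{\mathbb EA^2}. \tag{4}$$
This is the analogue, for our model, of the condition of de Almeida & Thouless (1978).

Put $R_*=\mathbb E\ell(S)+\lambda r^2$. For $\mathbf W=r'\bigotimes_j\boldsymbol v_j$ with $r'\ge0$, let $\hat P$ be the empirical law of the pairs formed by margins and labels. We measure the distance of a classifier from the solution by
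$$\mathsf d(\mathbf W,b')=|r'-r|+|b'-b|+\sum_j|\langle\boldsymbol v_j,\boldsymbol u_j\rangle-m_j|+W_2\big(\hat P,\operatorname{Law}(S,Y)\big).$$

**Theorem 5.1 (Performance of rank-one classifiers).** *Fix a solution of (3). The following statements hold almost surely.*

*(i) Suppose that the solution is stable and $\eta>\eta_c$, the latter being automatic for $k=2$. Then (1) has a global minimizer for large $n$, and $\min R_n\to R_*$. Every sequence of rank-one classifiers with $R_n\to R_*$ satisfies $\mathsf d\to0$. Its misclassification probability on a new sample of class $y$, given the training set, converges to*
$$Q\Big(\gamma\prod_{j=1}^km_j+\frac{yb}r\Big). \tag{5}$$

*(ii) For any stable solution, the conclusions of (i) hold for the problem restricted to $\langle\mathbf W,\mathbf U\rangle\ge m(\eta_s)\|\mathbf W\|$. For large $n$, its minimizers are local minimizers of (1).*

*(iii) Suppose that the solution is not stable and that $\ell$ is smooth with $0<\ell''\le C$. Then there is $\varepsilon>0$ such that, for large $n$, no local minimizer of (1) has $\mathsf d<\varepsilon$. If also $\eta>\eta_c$, then $\liminf_n\inf R_n>R_*$.*

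*Proof.* See Appendices A.4 and A.5. □

For the linear loss, $A$ is constant, so $\beta=\gamma$ and $\rho=0$. Stability is then automatic, and (5) is the error formula of Proposition 5.4 in Anonymous. For other losses, the second equation in (3) says that *the alignments are those of a CP-based matched filter trained on*
$$n_{\rm eff}=n\,\frac{(\mathbb EA)^2}{\mathbb EA^2}$$
*samples.* By the Cauchy–Schwarz inequality, $n_{\rm eff}<n$ unless $\ell$ is affine.

The hypotheses of (i) hold at a bounded number of samples per parameter.

**Proposition 5.2 (Existence).** *Let $\ell$ be smooth with $0<\ell''\le C$. Suppose that $\mathbb E\ell(r(\gamma+G)+Yb)+\lambda r^2$ has a minimizer with $r>0$, as it does for the square and logistic losses. If $\max_jc_j$ is small enough, then (3) has a stable solution with $\eta>\eta_c$.*

*Proof.* See Appendix A.6. □

*Remark* 5.3 (Correlated features). Let $\lambda=0$, let the class means be $\pm\bigotimes_j\boldsymbol\mu_j$, and let the noise have an invertible covariance $\bigotimes_j\boldsymbol\Sigma_j$. Whitening each mode preserves rank one and leaves (1) unchanged. Hence (5) holds with $\gamma^2=\prod_j\boldsymbol\mu_j^\top\boldsymbol\Sigma_j^{-1}\boldsymbol\mu_j$, although the learner does not know the covariance. The matched filter has no such invariance.

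### 5.2. On the CP regressor

Let $\ell(x)=(1-x)^2$ and $\mathcal B=\mathbb R$. Put $\bar y=2\pi-1$ and $\varsigma=\sqrt{1-\bar y^2}$.

**Corollary 5.4 (Performance of the CP regressor).** *The solutions of (3) correspond to the roots $\eta>\eta_s$ of*
$$\lambda=\big(\Lambda-\sqrt\rho\big)\Big(\frac1{\sqrt\rho}-w\Big),\qquad \rho=1-\frac{\beta^2}{\varsigma^2\gamma^2}, \tag{6}$$
*with $\rho>0$ and $w\sqrt\rho<1$. This $\rho$ is the one in (4). If $(1+\rho)D\le1$ and $\eta>\eta_c$, the error of the CP regressor on class $y$ converges almost surely to*
$$Q\Big(\gamma m+\frac{y\bar y}{\varsigma}\sqrt{1/\rho-1}\Big).$$
*If such a root exists for $\lambda=0$, one exists for every $\lambda>0$.*

*Proof.* See Appendix A.6. □

A fixed penalty added to an unnormalized sum of squares, as in the experiments of Anonymous, corresponds to $\lambda=0$. With equal dimensions this case is fully explicit.

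**Corollary 5.5 (Equal dimensions).** *Let $p_1=\dots=p_k$, $n/p\to\kappa$, $\pi=1/2$ and $\lambda=0$. There is at most one solution. It has $t_j=t$, where $t\in(0,\frac1{k-1})$ solves*
$$k\kappa=\frac{(1+(k-1)t)^2}{t}+\frac1{\gamma^2t(1-t)^{k-2}},$$
*and its error (5) is $Q(\gamma(1-t)^{k/2})$. It is stable if and only if*
$$\kappa\ge\frac{(1+(k-1)t)^2}{1-(k-1)t}. \tag{7}$$
*For $k=2$, and for $k=3$ with $\kappa\le10$, the global minimizers satisfy $\mathsf d\to0$ if and only if (7) holds.*

*Proof.* See Appendix A.6. □

For example, take $k=3$, $\kappa=10$ and $\gamma=1$. The limiting errors are about $0.189$ for the CP regressor, $0.171$ for the CP-based matched filter, and $0.159$ for the oracle.

## 6. Concluding remarks

The loss changes the alignments of a rank-one classifier only through an effective sample size, and (4) is the exact boundary of this description for smooth strictly convex losses. Some questions remain. For $k\ge3$ and stable solutions with $\eta_s<\eta\le\eta_c$, we obtain a local minimizer but do not decide whether it is global. We do not compute the performance when there is no stable solution, or for weights of higher rank. Our results are statistical: the iteration in Appendix A.3 uses the unknown $\boldsymbol u_j$ and is not a training algorithm.

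## References

Agterberg, J. and Vidal, R. A high-dimensional statistical theory for convex and nonconvex matrix sensing. arXiv:2506.20659, 2025.

Anonymous. On learning from tensor-structured data: A random tensor theory approach. Manuscript submitted to ICML.

Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. Preprint, 2025.

Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

Chandrasekher, K. A., Lou, M., and Pananjady, A. Alternating minimization for generalized rank one matrix sensing. arXiv:2207.09660, 2022.

Chen, E., Han, Y., and Li, J. High-dimensional tensor classification with CP low-rank discriminant structure. arXiv:2409.14397, 2024.

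Dartois, S. and McKenna, B. Injective norm of real and complex random tensors I. arXiv:2404.03627, 2024.

de Almeida, J. R. L. and Thouless, D. J. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A*, 11, 1978.

Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.

Huang, B. and Sellke, M. Optimization algorithms for multi-species spherical spin glasses. arXiv:2308.09672, 2023.

Jagannath, A., Lopatto, P., and Miolane, L. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*, 30, 2020.

Liu, S. X., Adhikari, T., and Pandit, P. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798, 2026.

Maillard, A., Ben Arous, G., and Biroli, G. Landscape complexity for the empirical risk of generalized linear models. In *MSML*, 2020.

Montanari, A. and Saeed, B. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

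Montanari, A. and Subag, E. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.

Montanari, A. and Zhou, K. Overparametrized linear dimensionality reductions. arXiv:2206.06526, 2022.

Okajima, K. and Takahashi, T. Asymptotic dynamics of alternating minimization for bilinear regression. arXiv:2402.04751, 2024.

Seddik, M. E. A., Guillaud, M., and Couillet, R. When random tensors meet random matrices. arXiv:2112.12348, 2021.

Seddik, M. E. A., Tiomoko, M., Decurninge, A., Panov, M., and Guillaud, M. Learning from low rank tensor data: A random tensor theory perspective. In *UAI*, 2023.

Stojnic, M. Ground state energies of multipartite $p$-spin models – partially lifted RDT view. arXiv:2509.05916, 2025.

Subag, E. TAP approach to multispecies spherical spin glasses II. *Ann. Probab.*, 51, 2023.

Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C., and Krzakala, F. Asymptotics of non-convex generalized linear models in high-dimensions. arXiv:2502.20003, 2025.

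Zhou, H., Li, L., and Zhu, H. Tensor regression with applications in neuroimaging data analysis. *J. Amer. Statist. Assoc.*, 108, 2013.

## A. Proofs

### A.1. Proof of Lemma 4.1

**Part (a).** The function $\sum_j\sqrt{c_j(1-\mu_j^2)}$ is strictly concave in $(\log\mu_j)_j$. Under the constraint $\prod_j\mu_j=m(\eta')$, the first identity in (2) is its Lagrange condition. Its maximum is therefore $w(\eta')$, attained only at $\mu_j=m_j(\eta')$. The derivative of $\beta(\eta)m(\eta')+w(\eta')$ in $\eta'$ is $D(\eta')\big(\beta(\eta)/\beta(\eta')-1\big)$. On $[\eta_s,\infty]$ the unique maximizer is thus $\eta'=\eta$.

**The function $\Omega$.** We have
$$O(\theta,\sigma)=\frac\theta2+\sum_j\sqrt{c_j}\sigma_j\int_0^1\chi\big(x\theta\sigma_j/\sqrt{c_j}\big)\,dx .$$
Since $\chi$ is strictly convex, the minimizer $\theta$ is unique. Put $v_j=\chi(\theta\sigma_j/\sqrt{c_j})$. The envelope theorem and the identity $\psi=(1-\chi^2)/2-\log\chi$ give
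$$\partial_j\Omega=\sqrt{c_j}\,v_j>0,\qquad 2\partial_\theta O=1-\sum_j\sigma_j^2v_j^2\,h(1-v_j^2). \tag{8}$$
Since $\partial_\theta(\theta O)=\theta+\sum_j\sqrt{c_j}\sigma_jv_j$ and $\theta\,\partial_\theta O=0$ at the minimizer,
$$\Omega(\sigma)=\theta+\sum_j\sqrt{c_j}\sigma_jv_j. \tag{9}$$
For $\sigma=\mathbf 1$, the minimizer is $\eta_c$ by (8). Hence
$$\Omega(\mathbf 1)=\Lambda(\eta_c)=\inf_{\theta>0}\frac1\theta\int_0^\theta\Lambda. \tag{10}$$
For $k\ge3$, $\Lambda(\eta_c)$ is the average of $\Lambda$ over $[0,\eta_c]$. As $\Lambda$ strictly decreases on $[0,\eta_s]$, this forces $\eta_c>\eta_s$.

**An auxiliary inequality.** Define $\eta_1$ by $\sum_jt_j(\eta_1)=2$. We claim that $\Lambda(\eta_1)\le\Lambda(\eta_c)$. For $a\ge0$ and $u\in(0,1]$, let
$$P(a,u)=\psi(a)+\frac{u^2a^2}4-\frac{au(3-u^2)}2 .$$
With $v=\chi(a)$, we have $\partial_aP=(v-u)\big((2-u^2)v-u\big)/(2v)$. The minimum over $a$ is therefore attained at $a=0$, where $P=0$, or at $v=u/(2-u^2)$. The value at the latter point vanishes for $u=1$, and its derivative in $u$ is $-a(1-u^2)^2/(2-u^2)\le0$. Thus $P\ge0$. Using (2), we obtain
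$$0\le\sum_jc_jP\big(\theta/\sqrt{c_j},\sqrt{t_j(\eta_1)}\big)=\theta\big(O(\theta,\mathbf 1)-\Lambda(\eta_1)\big).$$
The claim follows from (10).

**Part (b).** Take a maximizer $\sigma$ of $\beta(\eta)\prod_j\mu_j+\Omega(\sigma)$. If some $\sigma_j=1$, the value is at most $\Omega(\mathbf 1)\le\Lambda(\eta)$. Otherwise the maximizer is interior, because the $j$-th derivative at $\sigma_j=0$ is positive.

Put $x=\beta(\eta)\prod_j\mu_j$ and $\eta'=x+\theta$. Stationarity in $\sigma_j$ and the definition of $v_j$ give
$$\frac x{\sqrt{c_j}}=\frac{v_j}{\sigma_j}-\sigma_jv_j,\qquad \frac\theta{\sqrt{c_j}}=\frac1{\sigma_jv_j}-\frac{v_j}{\sigma_j}.$$
Adding these shows that $\sigma_j^2v_j^2=t_j(\eta')$. By (9), the maximum equals $\Lambda(\eta')$. Since $\partial_\theta O\ge0$ and $h\ge1/2$, (8) gives $\eta'\ge\eta_1$.

If $\eta'\le\eta_c$, convexity and the claim give $\Lambda(\eta')\le\Lambda(\eta_c)\le\Lambda(\eta)$. If $\eta'>\eta_c$, then $v_j^2\ge t_j(\eta')$ and (8) give $\partial_\theta O>0$, so $\theta=0$. In that case $\mu_j=m_j(\eta')$ and $\beta(\eta')=\beta(\eta)$, whence $\eta'=\eta$. □

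### A.2. Proof of Proposition 4.2

Fix $\mu\in[-1,1]^k$ and let $K$ be the set of unit rank-one tensors with these alignments. On $K$, write $\boldsymbol v_j=\mu_j\boldsymbol u_j+\sigma_j\boldsymbol e_j$, with $\boldsymbol e_j$ a unit vector in $\boldsymbol u_j^\perp$. Let $\mathbf G$, $\boldsymbol g_j\in\boldsymbol u_j^\perp$ and $g_0\in\mathbb R$ be independent standard Gaussians. The processes
$$\langle\mathbf G,\mathbf V\rangle+\|\sigma\|g_0\qquad\text{and}\qquad g_0+\sum_j\sigma_j\langle\boldsymbol g_j,\boldsymbol e_j\rangle$$
have equal variances. The first has larger covariances, because
$$1-\prod_jq_j\le\sum_j(1-q_j)\qquad\text{for }q_j\in[-1,1]. \tag{11}$$
By Slepian's inequality, its maximum is stochastically smaller. For $\theta>0$ this gives
$$\mathbb Ee^{\theta\sqrt n\max_K\langle\mathbf G,\mathbf V\rangle}\le e^{n\theta^2(1-\|\sigma\|^2)/2}\prod_j\mathbb Ee^{\theta\sqrt n\sigma_j\|\boldsymbol g_j\|}.$$
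Put $a=\theta\sigma_j/\sqrt{c_j}$. By Laplace's method, the $j$-th factor has exponential rate
$$c_j\max_{x>0}\{ax-(x^2-1)/2+\log x\}=c_j\big(a^2/2+\psi(a)\big).$$
Jensen's inequality now gives $\mathbb E\max_K\langle\mathbf G,\mathbf V\rangle\le\sqrt n(\Omega(\sigma)+o(1))$.

Gordon's min–max inequality (Gordon, 1985), applied to $\min_{\mathbf V,\boldsymbol z}\max_{\|\boldsymbol e\|=1}\langle\boldsymbol e,\mathbf Z(\mathbf V)-\boldsymbol z\rangle$, states that for a nonempty closed set $E\subset\mathbb R^n$,
$$\mathbb E\operatorname{dist}(\mathbf Z(K),E)\ge\mathbb E\operatorname{dist}(\boldsymbol h,E)-\mathbb E\max_K\langle\mathbf G,\mathbf V\rangle,\qquad\boldsymbol h\sim\mathcal N(0,\boldsymbol I_n).$$
Take $E=\{\delta_n\ge\Omega(\sigma)+2\varepsilon\}$. The function $\delta_n$ is $n^{-1/2}$-Lipschitz and $\mathbb E\delta_n(\boldsymbol h)\to0$. The right side therefore exceeds $\varepsilon\sqrt n$ for large $n$. The distance on the left is $1$-Lipschitz in $\mathbf Z$, so $\mathbf Z(K)$ meets $E$ with probability at most $e^{-n\varepsilon^2/2}$.

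Finally, a net argument shows that the spectral norm of the order-$(k+1)$ tensor $\mathbf Z$ is almost surely $O(\sqrt n)$. Hence $\|\mathbf Z(\mathbf V)-\mathbf Z(\mathbf V')\|\le C\sqrt n\sum_j\|\boldsymbol v_j-\boldsymbol v_j'\|$. A finite net of the angles $\arccos\mu_j$, continuity of $\Omega$ and the Borel–Cantelli lemma complete the proof. □

### A.3. Proof of Proposition 4.3

**Construction.** Regard the samples as mode $0$ of $\mathbf Z$, with $p_0=n$. Start from independent standard Gaussian vectors $\boldsymbol h_j^0\in\mathbb R^{p_j}$, $0\le j\le k$. At step $l\ge1$, set
$$\boldsymbol v_0^l=f(\boldsymbol h_0^{l-1},\boldsymbol y)/\sqrt n,\qquad \boldsymbol v_j^l=m_j\boldsymbol u_j+\sqrt{t_j/p_j}\,\boldsymbol h_j^{l-1}\quad(j\ge1).$$
Choose $\boldsymbol e_j^l$ so that $\boldsymbol e_j^1,\dots,\boldsymbol e_j^l$ is an orthonormal basis of a space $E_j^l$ containing $\boldsymbol v_j^l$.

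For each mode $j$ and each multi-index $s=(s_i)_{i\ne j}$ with $\max s=l$, contract $\mathbf Z$ with the vectors $\boldsymbol e_i^{s_i}$, $i\ne j$. Project the result onto $(E_j^l)^\perp$, add an independent standard Gaussian vector of $E_j^l$, and call the sum $\boldsymbol\xi_j^s$. Define
$$\boldsymbol h_j^l=\sum_{\max s\le l}\ \prod_{i\ne j}\langle\boldsymbol v_i^l,\boldsymbol e_i^{s_i}\rangle\ \boldsymbol\xi_j^s .$$

Consider the linear forms of $\mathbf Z$ used at step $l$, together with the entries $\mathbf Z(\boldsymbol e_0^{s_0},\dots,\boldsymbol e_k^{s_k})$ whose largest index is $l$ and occurs at least twice. These forms are orthonormal and are determined by the earlier steps. Each has two factors orthogonal to the spaces $E_i^{l-1}$, whereas every earlier form has at most one factor outside those spaces. They are therefore orthogonal to all earlier forms. By Gaussian conditioning, the $\boldsymbol\xi_j^s$ are independent standard Gaussian vectors, and the entries with a repeated largest index are $O_{\mathbb P}(1)$.

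**Overlaps.** Fix the number of steps and let $n\to\infty$. The law of large numbers applies to the coordinates of the $\boldsymbol\xi_j^s$, uniformly over bounded coefficients. Hence the coordinates of $(\boldsymbol h_j^l)_{l\ge1}$ are empirically Gaussian in the $W_2$ sense, with covariances $\prod_{i\ne j}\langle\boldsymbol v_i^l,\boldsymbol v_i^{l'}\rangle+o_{\mathbb P}(1)$. They are asymptotically independent of $\boldsymbol h_j^0$ and, in mode $0$, of the labels.

By induction, $\|\boldsymbol v_j^l\|\to1$ and, for $j\ge1$, $\langle\boldsymbol v_j^l,\boldsymbol u_j\rangle\to m_j$. Moreover $\langle\boldsymbol v_j^l,\boldsymbol v_j^{l+1}\rangle\to q_j^l$, where $q^0=0$ and
$$q_0^l=F\Big(\prod_{i\ge1}q_i^{l-1}\Big),\qquad q_j^l=1-t_j+t_j\prod_{i\ne j}q_i^{l-1}\quad(j\ge1).$$
Here $F(x)=\mathbb Ef(G,Y)f(G',Y)$ for Gaussians with correlation $x$. Its Hermite expansion shows that $F$ is nonnegative, nondecreasing and convex on $[0,1]$, with $F(1)=1$ and $F'(1)=\rho$. So $q^l$ increases to a fixed point $q$.

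Put $t_0=\rho$ and $\epsilon_j=1-q_j$. By (11), $\epsilon_j\le t_j\sum_{i\ne j}\epsilon_i$, that is,
$$\epsilon_j\le\frac{t_j}{1+t_j}\sum_{i=0}^k\epsilon_i .$$
The hypothesis says that $\sum_{j=0}^kt_j/(1+t_j)\le1$. If $\epsilon\ne0$, all these inequalities are equalities. Then $\rho>0$, because $D<1$, and every $\epsilon_j$ is positive. But (11) is strict when two factors are below $1$, and $k\ge2$. This contradiction proves $q=\mathbf 1$.

**Projections.** Let $\mathbf V^l=\bigotimes_{j\ge1}\boldsymbol v_j^l$ and expand it in the chosen bases. For $s=(s_1,\dots,s_k)$,
$$\mathbf Z(\cdot,\boldsymbol e_1^{s_1},\dots,\boldsymbol e_k^{s_k})=\boldsymbol\xi_0^s+\sum_{s_0\le\max s}\mathbf Z(\boldsymbol e_0^{s_0},\dots,\boldsymbol e_k^{s_k})\,\boldsymbol e_0^{s_0}+O_{\mathbb P}(1).$$
Entries with a repeated largest index are negligible. Every other entry has a unique largest index $s_j$ with $j\ge1$. It equals $\langle\boldsymbol\xi_j^{s'},\boldsymbol e_j^{s_j}\rangle$, where $s'=(s_i)_{i\ne j}$ includes $s_0$. For fixed $s'$ with $\max s'<l$,
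$$\sum_{s_j>\max s'}\langle\boldsymbol v_j^l,\boldsymbol e_j^{s_j}\rangle\langle\boldsymbol\xi_j^{s'},\boldsymbol e_j^{s_j}\rangle=\langle\boldsymbol\xi_j^{s'},\boldsymbol v_j^l\rangle+O_{\mathbb P}(1)=\sqrt{t_jp_j}\prod_{i\ne j}\langle\boldsymbol v_i^{l-1},\boldsymbol e_i^{s_i}\rangle+o_{\mathbb P}(\sqrt n).$$
Summing over $s'$ and $j$ gives, for $l\ge2$,
$$\mathbf Z(\mathbf V^l)=\boldsymbol h_0^l+\Big(\sum_{j\ge1}\sqrt{c_jt_j}\prod_{i\ne0,j}q_i^{l-1}\Big)\sqrt n\,\boldsymbol v_0^{l-1}+o_{\mathbb P}(\sqrt n).$$
As $l\to\infty$, the bracket tends to $w$ and the limiting value of $\|\boldsymbol v_0^{l-1}-\boldsymbol v_0^{l+1}\|$ tends to $0$. Since $\sqrt n\,\boldsymbol v_0^{l+1}=f(\boldsymbol h_0^l,\boldsymbol y)$, normalizing $\mathbf V^l$ proves the assertion in probability.

The minimum over $\mathbf V$ of the alignment errors plus the Wasserstein error is an $n^{-1/2}$-Lipschitz function of $\mathbf Z$. Gaussian concentration therefore gives almost sure convergence. □

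### A.4. Proof of Theorem 5.1 (i) and (ii)

Call a classifier *admissible* if it satisfies the restriction in (ii). When $\eta>\eta_c$, call every classifier of rank at most one admissible. The following statement does not require stability.

**Lemma A.1.** *Almost surely, along any subsequence, admissible classifiers with $\limsup R_n\le R_*$ satisfy $\mathsf d\to0$ and $R_n\to R_*$.*

*Proof.* Write $\mathbf W=r'\mathbf V$ and $\mu'=\langle\mathbf W,\mathbf U\rangle$. Use the optimal coupling for $\delta_n(\mathbf Z(\mathbf V))$, with $Y=y_I$. The law of $Y$ converges, so the identities (3) hold up to $o(1)$. The margin of sample $I$ is
$$S'=\gamma\mu'+r'G+Yb'+\zeta',\qquad \|\zeta'\|_2=r'\delta_n(\mathbf Z(\mathbf V)).$$
By Proposition 4.2 and Lemma 4.1, for each $\eta'$ near $\eta$,
$$\|\zeta'\|_2+\beta(\eta')\mu'\le r'\big(\Lambda(\eta')+o(1)\big). \tag{12}$$
The reference point $(r,rm,b,\tau A)$ also satisfies (12), by Lemma 4.1(a), and its margin is $S$.

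Both (12) and the objective $\mathbb E\ell(S')+\lambda r'^2$ are convex in $(r',\mu',b',\zeta')$. Replace this point by its convex combination with the reference point, giving it weight $1/(2+r'+|b'|)$. The new point is bounded, has first coordinate at least $r/2$, satisfies (12), and has objective at most $R_*+o(1)$. If it converges to the reference point, then the original $r'$ and $b'$ are bounded, and the original point converges too. We may thus assume that the point is bounded and $r'\ge r/2$.

Equations (3) imply $\mathbb E[AG]=2\lambda r-\Lambda\|A\|_2$. Put $B=\ell(S')-\ell(S)+A(S'-S)$, which is nonnegative by convexity. Expanding gives
$$\begin{aligned}\mathbb E\ell(S')+\lambda r'^2-R_*={}&\lambda(r'-r)^2+\mathbb EB+\|A\|_2\big(r'\Lambda-\beta\mu'-\|\zeta'\|_2\big)\\&+\big(\|A\|_2\|\zeta'\|_2-\mathbb E[A\zeta']\big)+o(1).\end{aligned}$$
Each of the four terms is at least $-o(1)$, so all tend to zero.

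Compare the third term with (12) for $\eta'$ on both sides of $\eta$. This gives $\mu'/r'\to d\Lambda/d\beta=m$, and then $\|\zeta'\|_2/r'\to w$. The fourth term now gives $\|\zeta'/r'-\tau A/r\|_2\to0$. Along a subsequence on which $(r',b')\to(\bar r,\bar b)$, we therefore have $\|S'-S-\Delta(S,Y)\|_2\to0$, where
$$\Delta(s,y)=(\bar r/r-1)(s-yb)+y(\bar b-b).$$

If $\lambda>0$ and $\mathcal B=\{0\}$, the first term gives $(\bar r,\bar b)=(r,b)$. Otherwise choose $s_0>0$ such that $\ell$ is affine on no neighborhood of $s_0$. Since $\mathbb EB\to0$, the loss is almost surely affine between $S$ and $S+\Delta(S,Y)$. The proximal map is continuous and onto, so $S$ has full support given $Y$. If $\Delta(s_0,y)\ne0$, one of these intervals would contain $s_0$ in its interior. Hence $\Delta(s_0,\pm1)=0$, which again gives $(\bar r,\bar b)=(r,b)$.

This proves convergence to the reference point, and with it convergence of the margins and of $R_n$. For the original classifier we also have $\langle\mathbf V,\mathbf U\rangle\to m$ and $\sum_j\sqrt{c_j}\sigma_j(\mathbf V)\ge w-o(1)$. The equality case of Lemma 4.1(a) gives convergence of each alignment. □

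Now suppose the solution is stable. Apply Proposition 4.3 to the Lipschitz function $f=A/\|A\|_2$. Since $rwf=\tau A$, the classifiers $(r\mathbf V,b)$ satisfy $\mathsf d\to0$ and $R_n\to R_*$. They satisfy the restriction in (ii) for large $n$, because $m>m(\eta_s)$.

By Lemma A.1, the infimum in (i) or (ii) tends to $R_*$, and all sequences approaching it satisfy $\mathsf d\to0$. The lemma also shows that the sublevel set $\{R_n\le R_*+\varepsilon\}$ is bounded for some $\varepsilon>0$ and all large $n$. It is closed, so the infimum is attained. In (ii), the restriction is eventually inactive at the minimizers.

Finally, the error on class $y$ is exactly $Q\big((\gamma\langle\mathbf W,\mathbf U\rangle+yb')/\|\mathbf W\|\big)$, which gives (5). □

### A.5. Proof of Theorem 5.1 (iii)

Let $N_\varepsilon$ count the local minimizers with $\mathsf d<\varepsilon$. We show that $\limsup n^{-1}\log\mathbb EN_{\varepsilon_n}<0$ along any subsequence and for any $\varepsilon_n\to0$. A diagonal argument then gives the same inequality for some fixed $\varepsilon$, and the Borel–Cantelli lemma proves the first assertion. The second follows from Lemma A.1: if $\liminf\inf R_n\le R_*$, then global minimizers exist along a subsequence and satisfy $\mathsf d\to0$.

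Put
$$f=\frac A{\|A\|_2},\qquad \omega=\frac{r\ell''(S)}{\|A\|_2},\qquad \nu=\mathbb E[f\,(\gamma m+G+wf)].$$
Differentiating the proximal equation and integrating by parts give
$$\partial_Gf=-\frac\omega{1+w\omega},\qquad \nu=\eta+w+\mathbb E\partial_Gf. \tag{13}$$

**Step 1: the Kac–Rice formula.** On the product of spheres, let $\boldsymbol x(\boldsymbol v)=\gamma\langle\mathbf U,\mathbf V\rangle\mathbf 1+\mathbf Z(\mathbf V)$, and define
$$\Psi(\boldsymbol x)=\inf_{r'\in\mathbb R,\,b'\in\mathcal B}\Big\{\frac1n\sum_i\ell(r'x_i+y_ib')+\lambda r'^2\Big\}.$$
At a counted point, $(r',b')$ attains this infimum by convexity. The vector $\boldsymbol x$ is not parallel to $\boldsymbol y$, so the Hessian in $(r',b')$ is positive definite. Thus $\Psi$ is smooth nearby, and $\boldsymbol v$ is a local minimizer of $\Psi\circ\boldsymbol x$. With $S_i$ denoting the margins,
$$\partial_i\Psi=r'\ell'(S_i)/n,\qquad \nabla^2\Psi\preceq\operatorname{diag}\big(r'^2\ell''(S_i)\big)/n .$$
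Put $\boldsymbol a=-\nabla\Psi/\|\nabla\Psi\|$ and $\omega_i=r'^2\ell''(S_i)/(\sqrt n\|\nabla\Psi\|)$. The $\omega_i$ are bounded, and their empirical law converges to that of $\omega$.

Condition on $\boldsymbol x(\boldsymbol v)$. In orthonormal tangent bases, the Jacobian $\boldsymbol J$ of $\boldsymbol x$ and the off-diagonal Hessian blocks of the $x_i$ have independent Gaussian entries of unit variance. Their means have bounded rank. The diagonal Hessian blocks are $-x_i\boldsymbol I$. The gradient of $\Psi\circ\boldsymbol x$ is $-\|\nabla\Psi\|\boldsymbol J^\top\boldsymbol a$.

Given also that this gradient vanishes, the Hessian is at most $\sqrt n\|\nabla\Psi\|\boldsymbol H$, where
$$\boldsymbol H=(\nu+o(1))\boldsymbol I+\frac{\boldsymbol B}{\sqrt n}+\frac1n\boldsymbol J_0^\top\operatorname{diag}(\omega_i)\boldsymbol J_0+\boldsymbol P .$$
Here $\boldsymbol J_0$ is a standard Gaussian $n\times(p-k)$ matrix. The independent symmetric matrix $\boldsymbol B$ has zero diagonal blocks and standard Gaussian off-diagonal blocks. The matrix $\boldsymbol P$ has bounded rank and norm $O(1+\|\boldsymbol J_0\|^2/n)$.

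The Kac–Rice formula (Azaïs & Wschebor, 2009) expresses the expected count as an integral, over $\boldsymbol v$ and the law of $\boldsymbol x(\boldsymbol v)$, of the conditional gradient density at zero times the conditional expected Hessian determinant. It holds here by the coarea formula and Sard's theorem, since the gradient is a smooth submersion in $\mathbf Z$ on the open set considered. The powers of $\|\nabla\Psi\|$ cancel. The remaining factors have the following exponential rates.

- The volume of the set with alignments near $(m_j)$, multiplied by $(n/2\pi)^{(p-k)/2}$, has rate $\frac12\sum_jc_j(1+\log(t_j/c_j))$.
- The mean of $\boldsymbol J^\top\boldsymbol a$ contributes $-\frac12\beta^2m^2\sum_jt_j/m_j^2=-\frac12\sum_jc_jm_j^2$.
- By Sanov's theorem in each class, the constraint on $\mathbf Z(\mathbf V)$ has rate at most $-\mathcal K$. Here $\mathcal K$ is the relative entropy of $G+wf$ with respect to $G$, given $Y$. A change of variables and (13) give $\mathcal K=w\,\mathbb E\partial_Gf+w^2/2+\mathbb E\log(1+w\omega)$.

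For $g\in(0,\infty)^k$, write $s=\sum_jg_j$ and define
$$\Phi(g)=\sum_jc_j\Big(\log\frac{c_j}{g_j}-1\Big)+\nu s-\sum_{i<j}g_ig_j+\mathbb E\log(1+s\omega).$$
Let $g_j^*=\sqrt{c_jt_j}$. Using (13) and $\eta w=\sum_jc_jm_j^2$, the three rates sum to $-\Phi(g^*)$. It remains to prove that, along any sequence of conditionings,
$$L:=\limsup\frac1n\log\mathbb E\big[\det\boldsymbol H\ \mathbf 1_{\boldsymbol H\succeq0}\big]<\Phi(g^*). \tag{14}$$

**Step 2: the determinant.** Pass to a subsequence that attains $L$ and on which the mean spectral measures of $\boldsymbol H$ associated with the $k$ blocks converge. Normalize them by $n$, so that the limits $\varpi_j$ have masses $c_j$. Put $g_j(z)=\int(x+z)^{-1}\varpi_j(dx)$. For large $z$,
$$\frac{c_j}{g_j}=z+\nu-(s-g_j)+\mathbb E\frac\omega{1+s\omega}. \tag{15}$$
To see this, discard $\boldsymbol P$ and apply the Schur complement formula to a diagonal resolvent entry in block $j$. The Gaussian quadratic forms concentrate on their traces. The matrix $\boldsymbol B$ contributes $-(s-g_j)$. By the Sherman–Morrison formula, the term in $\boldsymbol J_0$ contributes $\mathbb E[\omega-s\omega^2/(1+s\omega)]$. The cross term is centered and negligible.

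For a Lipschitz function $\varphi$, the trace $\operatorname{tr}\varphi(\boldsymbol H-\boldsymbol P)$ is $O(M)$-Lipschitz in the Gaussian entries on the event $\|\boldsymbol J_0\|\le M\sqrt n$. On that event $\boldsymbol P$ changes the trace by $O(M^2)$. For large $M$, the complement has probability at most $e^{-cM^2n}$. Thus fixed deviations of $n^{-1}\operatorname{tr}\varphi(\boldsymbol H)$ have superexponentially small probability. Gaussian norm bounds also give $\mathbb E(\det\boldsymbol H)^2\le e^{Cn}$.

If some $\varpi_j$ charges $(-\infty,0)$, the Cauchy–Schwarz inequality gives $L=-\infty$, and (14) holds. Otherwise (15) extends to all $z>0$ by analyticity. Taking $\varphi(x)=\log(x_++z)$ then gives
$$L\le\sum_j\int\log(x+z)\,\varpi_j(dx)=\Phi(g(z))+zs(z). \tag{16}$$
For the equality, both sides have derivative $s(z)$ by (15), and their difference vanishes as $z\to\infty$.

By (2) and (13), $g^*$ solves (15) at $z=0$. The right side of (15) is nonincreasing in $g$. Consequently, for $z>0$, we cannot have $g(z)\le g^*$ with equality in some coordinate. As $g(z)\to0$ at infinity, continuity gives $g(z)<g^*$ for all $z>0$. So $g^0=\lim_{z\downarrow0}g(z)$ exists, satisfies $0<g^0\le g^*$, and solves (15) at $z=0$. By (16), $L\le\Phi(g^0)$.

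Differentiating (15), summing over $j$, and using $s'(z)<0$ gives
$$\Big(1+\mathbb E\frac{\omega^2}{(1+s\omega)^2}\Big)\sum_j\frac{g_j^2}{c_j+g_j^2}<1\qquad(z>0).$$
At $g^*$ the left side equals $(1+\rho)D$, which exceeds $1$. Therefore $g^0\ne g^*$.

**Step 3: comparing the two solutions.** Write $s^*,s^0$ for the sums of their coordinates, and put
$$e_j=g_j^*-g_j^0,\qquad e=s^*-s^0>0,\qquad x_j=\frac{g_j^*}{g_j^0},\qquad X=\frac{1+s^*\omega}{1+s^0\omega},\qquad T=\mathbb E\frac{\omega^2}{(1+s^*\omega)(1+s^0\omega)} .$$
Subtracting the two equations (15) gives
$$c_j(1-1/x_j)=g_j^0(e-e_j+eT). \tag{17}$$
In particular every $e_j$ is positive. Let
$$\Theta(x)=\frac{x+1}2-\frac{x\log x}{x-1}=\frac{x+1}2-\int_0^1\frac{x\,du}{1-u+ux}.$$
This function is strictly convex, with $\Theta(1)=\Theta'(1)=0$.

Both solutions are critical points of $\Phi$. We may therefore subtract $\frac12\langle\nabla\Phi(g^*)+\nabla\Phi(g^0),g^*-g^0\rangle=0$ from $\Phi(g^*)-\Phi(g^0)$. The linear and quadratic terms cancel, leaving
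$$\Phi(g^*)-\Phi(g^0)=\sum_jc_j(1-1/x_j)\Theta(x_j)-\mathbb E\big[(1-1/X)\Theta(X)\big].$$
Now $1-1/X=e\omega/(1+s^*\omega)$. Also, $X$ is a convex combination of $1$ and $s^*/s^0$, with weight $s^0\omega/(1+s^0\omega)$ on the latter. Applying convexity twice gives
$$\mathbb E\big[(1-1/X)\Theta(X)\big]\le eTs^0\,\Theta(s^*/s^0)\le eT\sum_jg_j^0\Theta(x_j).$$
By (17), and since $k\ge2$,
$$\Phi(g^*)-\Phi(g^0)\ge\sum_jg_j^0(e-e_j)\Theta(x_j)>0 .$$
This proves (14). □

### A.6. Proofs of Proposition 5.2 and Corollaries 5.4 and 5.5

**Proposition 5.2.** For $\eta>0$, the functions $w,m,\beta$ extend smoothly to $c=0$, where they equal $0,1,\eta$. The variable $A=-\ell'(S)$ extends differentiably to $\tau$ near $0$. At $c=0$ and $\tau=0$, the last two equations of (3) are equivalent to stationarity of the population objective, whose Hessian is positive definite.

At its minimizer, integration by parts gives $\gamma\mathbb EA=r(2\lambda+\mathbb E\ell''(S))>0$. The second equation therefore determines $\eta>0$. The Jacobian of (3) in the variables $\tau$, $(r,b)$, $\eta$ is block triangular with invertible diagonal blocks. The implicit function theorem gives a solution for small $c$, and $\tau>0$ by the first equation. As $c\to0$, all $t_j\to0$ while $\rho$ stays bounded. Both (4) and $\eta>\eta_c$ follow. □

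**Corollary 5.4.** For the square loss, $A=2\big(1-r(\gamma m+G)-Yb\big)/(1+2\tau)$. The last equation of (3) gives $b=\bar y(1-r\gamma m)$. With $\alpha=\varsigma(1/r-\gamma m)$,
$$A=\frac{2r}{1+2\tau}\Big(\alpha\,\frac{1-\bar yY}{\varsigma}-G\Big),\qquad \rho=\frac1{1+\alpha^2},\qquad \frac br=\frac{\bar y\alpha}\varsigma .$$
The second equation of (3) says that $\alpha>0$ and $\beta=\varsigma\gamma\sqrt{1-\rho}$. The first says that $2\tau/(1+2\tau)=w\sqrt\rho$, so $\|A\|_2=2r(\rho^{-1/2}-w)$. The third becomes $2\lambda r=\|A\|_2(\Lambda-\sqrt\rho)$, which is (6). Conversely, these relations recover $\alpha,r,b,\tau$ from any root with $\rho>0$ and $w\sqrt\rho<1$. The error formula is (5).

Suppose that $\eta_0$ is a stable root for $\lambda=0$, with $\eta_0>\eta_c$. As $\eta$ increases from $\eta_0$ until $\rho$ reaches $0$, the right side of (6) passes continuously from $0$ to $\infty$. Its first factor is positive on this interval, so its second factor is positive at any root with $\lambda>0$. Both $\rho$ and $D$ decrease in $\eta$, so that root is stable. □

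**Corollary 5.5.** For $\lambda=0$, equation (6) gives $\rho=\Lambda^2$, and hence $\Lambda^2+\beta^2/\gamma^2=1$. The left side increases on $(\eta_s,\infty)$. At a root, $w<\Lambda<1$, so the side conditions hold. With $c_j=1/(k\kappa)$,
$$\Lambda^2=\frac{(1+(k-1)t)^2}{k\kappa t},\qquad \beta^2=\frac1{k\kappa\,t(1-t)^{k-2}},\qquad D=\frac{kt}{1+t}.$$
These give the equation for $t$ and turn (4) into (7).

For $k=2$ we have $\eta_c=0$. For $k=3$ and $\kappa\le10$, inequality (7) implies $t\le(\sqrt{45}-6)/2<0.3542$. At $t=0.3542$ one has $3t\,h(1-t)<0.9995$, so $\eta>\eta_c$. Parts (i) and (iii) of Theorem 5.1 give the stated equivalence. □
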